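\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\B{{\mathcal B}}
\def\M{{\mathcal M}}
\def\Y{{\mathcal Y}}
\def\Ex{{\mathbb E}}
\def\TgFDR{{\rm TgFDR}}
\DeclareMathOperator{\rank}{rank}

\title{Short Proofs and a Counterexample for\\ Group SLOPE Penalized Low-Rank Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the two statistical guarantees stated by Chen and Luo (2023) for TgSLOPE, a group SLOPE penalized low-rank tensor estimator, under a column-orthogonal design. The first, control of the tensor group false discovery rate (TgFDR), cannot be proved as stated, because it is false. Whenever the fitted rank is smaller than the number of entries of the response, TgFDR tends to one as null predictors are added to any fixed signal. We prove the claimed bound in three corrected forms. The second guarantee, asymptotic minimaxity with the exact constant, is true, although its published proof relies on the same faulty step. We give a short, self-contained proof for the original estimator and tuning. It needs only one of the two original assumptions on the signal, low rank and boundedness, and it replaces the usual analysis of order statistics by one Chernoff bound on the number of discoveries.
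\end{abstract}

\section{Introduction}
Regression with a matrix response leads naturally to a coefficient tensor of order three. For predictors $\bm{x}_i\in\mathbb{R}^p$ and responses $\bm{Y}_i\in\mathbb{R}^{p_1\times p_2}$, the model reads
\begin{equation}\label{model}
\bm{Y}_i=\B^*\times_3\bm{x}_i+\bm{E}_i,\qquad i\in[n]:=\{1,\dots,n\},
\end{equation}
where $\B^*\in\mathbb{R}^{p_1\times p_2\times p}$ is unknown and all noise entries are independent $N(0,\sigma^2)$. Predictor $j$ is relevant when the $j$th frontal slice of $\B^*$ is nonzero. For a low-rank $\B^*$ with $s$ nonzero slices, \citet{CL} have proposed the TgSLOPE estimator, which is tuned by a level $q\in(0,1)$. In their Sections 3.1 and 3.2 they state two theorems for column-orthogonal designs:
\begin{enumerate}[(I)]
\item every solution has false discovery rate at most $q(p-s)/p$;
\item as $p\to\infty$ and $s/p\to0$, the worst-case squared Frobenius risk is asymptotically equal to the minimax risk.
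\end{enumerate}
Our goal is to prove as much of these two statements as is true, by arguments that are as simple as possible.

\subsection{Related Work}
Without a rank constraint, both statements are known. \citet{Bogdan} have proved the analogue of (I) for SLOPE, and \citet{Brzyski} for group SLOPE. Both use a leave-one-out argument based on two lemmas about the support of the proximal operator. That support is described through partial sums of order statistics by \citet{Kos}, and through submodular minimization by \citet{Bach}.

\citet{SC} have proved the analogue of (II) for SLOPE, and \citet{Brzyski} have adapted the argument to groups. This is the simplest route to the exact constant that we have found in the literature. It uses comparison properties of the proximal operator to bound the error on the null coordinates by a sum over order statistics of the noise. The sum is then split into three ranges, each handled by a separate lemma. Under a rank constraint, \citet{Bunea} have obtained risk bounds for the group Lasso, up to constant and logarithmic factors.

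\citet{CL} derive (I) and (II) from the lemmas for the convex case. In doing so they treat an estimated factor matrix as if it were independent of the noise (see Remark \ref{rem-gap}). We know of no earlier correction.

\subsection{Our Contributions}
We show that (I) is false (Proposition \ref{prop-counter}), so for this statement we necessarily fall short of full strength. Its bound holds in finite samples if the factor matrix is independent of the noise, or if the tuning parameters are enlarged (Theorem \ref{th-fdr}). For the unmodified procedure, it holds asymptotically once the number of discoveries is much larger than $\log\log p$ (Theorem \ref{th-count}).

We prove (II) in full (Theorem \ref{th-minimax}). The proof has three steps. A first-order condition shows that, when $R$ slices are selected, each is shrunk by at least the $R$th tuning parameter. A Chernoff bound shows that $R$ is not much larger than $s$, so this shrinkage removes nearly all the noise in the null slices. Finally, the estimator is compared with its noiseless version, which automatically satisfies the rank constraint. No order statistic of the noise is analyzed, and no result on SLOPE or on minimax risk is quoted. The case $p_1=p_2=1$ is a new proof of Theorem 1.1 of \citet{SC}.

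Several ingredients are borrowed, although we prove all that we use. Lemma \ref{lem-support} is a quantitative form of the known description of the support \citep{Bach,Kos}. Theorem \ref{th-fdr} combines it with the leave-one-out argument of \citet{Bogdan} and the harmonic correction of \citet{BY}. Bounding the risk through the number of discoveries goes back to \citet{ABDJ}, and \citet{SC} do so for Gaussian designs. For convex estimators, comparison with the noiseless solution appears in \citet{vdG}, and the bias bound (\ref{bias}) is an instance of Proposition 2.2 of \citet{Bellec}. The block prior in our lower bound is classical; see Section 5 of \citet{SC}.

\subsection{Notation and preliminaries}
Put $d=p_1p_2$. The unfolding $\bm{B}=\M_3(\B)\in\mathbb{R}^{p\times d}$ has the vectorized frontal slices of $\B$ as its rows $\bm{b}_1,\dots,\bm{b}_p$. Rows of other matrices are named in the same way and are treated as column vectors. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\bm{B}\|_r$ for the vector of row norms, and $x_+=\max\{x,0\}$. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between two positive constants.

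Let $F_{\chi_k}$ be the distribution function of the chi law with $k$ degrees of freedom, and let $\bar F_k=1-F_{\chi_k}$. The density is proportional to $t^{k-1}e^{-t^2/2}$, so l'H\^opital's rule and continuity give, for each fixed $k$,
\begin{equation}\label{tail}
\bar F_k(t)\asymp(1+t)^{k-2}e^{-t^2/2},\qquad t\ge0.
\end{equation}

Section \ref{sec-model} recalls the estimator and describes its support. Section \ref{sec-results} states the statistical results, and Section \ref{sec-concl} concludes. The proofs are collected in the Appendix.

\section{Model}\label{sec-model}
Let $\bm{X}\in\mathbb{R}^{n\times p}$ have rows $\bm{x}_i$, and let $\Y$ have frontal slices $\bm{Y}_i$. We assume throughout that $\bm{X}^\top\bm{X}=\bm{I}_p$. A sufficient statistic for model (\ref{model}) is then
\[
\bm{Z}=\bm{X}^\top\M_3(\Y)=\bm{B}^*+\bm{G},
\]
where $\bm{G}\in\mathbb{R}^{p\times d}$ has independent $N(0,\sigma^2)$ entries.

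\subsection{TgSLOPE estimate}
For $\lambda_1\ge\dots\ge\lambda_p>0$, the SLOPE norm is $P_{\bm\lambda}(\bm{x})=\max_\pi\sum_j\lambda_j|x_{\pi(j)}|$. The maximum is over permutations and is attained by sorting the $|x_j|$ in decreasing order. Write $J(\bm{B})=P_{\bm\lambda}(\|\bm{B}\|_r)$, which is again a norm. Given $1\le K\le\min\{p,d\}$, the TgSLOPE problem to which (I) and (II) refer is
\begin{equation}\label{tgslope}
\min_{\bm{W}\in\mathbb{R}^{p\times K},\ \bm{H}\in\mathbb{R}^{d\times K}}\ \frac12\|\M_3(\Y)-\bm{X}\bm{W}\bm{H}^\top\|_F^2+J(\bm{W})\quad\text{s.t.}\quad\bm{H}^\top\bm{H}=\bm{I}_K,
\end{equation}
with the tuning parameters
\begin{equation}\label{tuning}
\lambda_j=\sigma F_{\chi_K}^{-1}(1-qj/p),\qquad j\in[p].
\end{equation}
A \emph{solution} $(\hat{\bm W},\hat{\bm H})$ is a measurably chosen global minimizer. The estimator $\hat\B$ is given by $\hat{\bm B}=\hat{\bm W}\hat{\bm H}^\top$. The products $\bm{W}\bm{H}^\top$ are exactly the matrices of rank at most $K$, and $\bm{W}\bm{H}^\top$ has the same row norms as $\bm{W}$. Hence $\hat{\bm B}$ solves
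\begin{equation}\label{rankform}
\min_{\rank\bm{B}\le K}\ \frac12\|\bm{Z}-\bm{B}\|_F^2+J(\bm{B}).
\end{equation}

\citet{CL} assume a low-rank orthogonal decomposition (LROD) $\B^*=\sum_{k=1}^K\bm{u}_k\circ\bm{v}_k\circ\bm{w}_k$, in which $(\bm{u}_k)$ and $(\bm{v}_k)$ are orthonormal families. This implies $\rank\bm{B}^*\le K$. It also forces $K\le\min\{p_1,p_2\}$, so that $K<d$ unless the response is a scalar.

\subsection{The selected set}
Call a random feasible pair $(\hat{\bm W},\hat{\bm H})$ a \emph{partial solution} if $\hat{\bm W}$ is optimal in (\ref{tgslope}) for the given $\hat{\bm H}$. Equivalently, $\hat{\bm W}$ minimizes $\frac12\|\bm{Z}\hat{\bm H}-\bm{W}\|_F^2+J(\bm{W})$. Every solution is a partial solution. Set
\[
S=\{j:\bm{b}_j^*\ne\bm0\},\qquad\hat S=\{j:\hat{\bm b}_j\ne\bm0\},\qquad R=|\hat S|,\qquad V=|\hat S\setminus S|.
\]

\begin{lemma}\label{lem-support}
For a partial solution, put $y_j=\|\hat{\bm H}^\top\bm{z}_j\|$ and $\Phi(A)=\sum_{j\in A}y_j-\sum_{i\le|A|}\lambda_i$. Then
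\begin{equation}\label{gap}
\Phi(\hat S)-\Phi(A)\ge\sum_{j\notin A}\|\hat{\bm b}_j\|\qquad\text{for all }A\subseteq[p].
\end{equation}
In particular, $\hat S$ maximizes $\Phi$ and is contained in every maximizer, and
\begin{equation}\label{shrink}
0<\|\hat{\bm b}_j\|\le y_j-\lambda_R\le\|\bm{z}_j\|-\lambda_R\qquad\text{for all }j\in\hat S.
\end{equation}
\end{lemma}
The proof is in Appendix A.

\section{Statistical Results}\label{sec-results}
We treat false discoveries first and the risk second. In all asymptotic statements, $p_1,p_2,K,q$ and $\sigma$ are fixed. The proofs are in Appendix B.

\subsection{TgFDR Control}
\begin{definition}
The tensor group false discovery rate is $\TgFDR=\Ex[V/\max\{R,1\}]$. Its nominal level is $q_0=q(p-|S|)/p$.
\end{definition}

Statement (I) asserts that $\TgFDR\le q_0$ for every solution of (\ref{tgslope}) with the tuning (\ref{tuning}). The next result refutes this.

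\begin{proposition}\label{prop-counter}
Let $K<d$. Take any fixed tensor and extend it by zero slices to $\B^*\in\mathbb{R}^{p_1\times p_2\times p}$. Then every solution of (\ref{tgslope}) with the tuning (\ref{tuning}) has $\TgFDR\to1$ as $p\to\infty$.
\end{proposition}

\begin{remark}\label{rem-gap}
The fixed tensor may be an identifiable LROD tensor of rank exactly $K$. The failure is also visible at moderate size. For $p_1=p_2=K=2$ and $\B^*=0$, the proof gives
\begin{equation}\label{explicit}
\TgFDR\ge1-\exp\{-q(1+\log(p/q))\},
\end{equation}
which exceeds $0.63$ at $p=1000$ and $q=0.1$.

The faulty step in \citet[Appendix B.1]{CL} is the claim that $\bm{Z}\hat{\bm H}$ is Gaussian with independent rows. That is true for a fixed matrix, but $\hat{\bm H}$ is fitted to $\bm{Z}$ and can turn towards a large row of noise. Their proof of (II) uses the same claim.
\end{remark}

Either of two changes restores the finite-sample bound.

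\begin{theorem}\label{th-fdr}
A partial solution satisfies $\TgFDR\le q_0$ in each of the following cases:
\begin{enumerate}[(a)]
\item the tuning is (\ref{tuning}), and either $\hat{\bm H}$ is independent of $\bm{G}$ or $K=d$;
\item $\hat{\bm H}$ is arbitrary, and $\lambda_j=\sigma F_{\chi_d}^{-1}\big(1-qj/(ph_p)\big)$ with $h_p=\sum_{k\le p}1/k$.
\end{enumerate}
\end{theorem}

Part (a) is the theorem of \citet{Brzyski} for groups of equal size, and it is what the argument of \citet{CL} actually establishes. For the unmodified procedure we have the following bound, which also drives the analysis of the risk.

\begin{theorem}\label{th-count}
Fix $0<\delta\le1-q$. For a partial solution with the tuning (\ref{tuning}), let $D=(V-(q_0+\delta)R)_+$. If $p\ge p_0(d,K,q,\delta)$, then for every $\B^*$,
\begin{equation}\label{expbound}
\Ex\,e^{\delta D/2}\le1+8\delta^{-2}(3\log^2p)^{dK}.
\end{equation}
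Consequently $\Ex D^3=O((\log\log p)^3)$ uniformly in $\B^*$, and $\TgFDR\le q_0+o(1)$ whenever $R/\log\log p\to\infty$ in probability.
\end{theorem}

\subsection{Estimate Accuracy}
Statement (II) is made under the LROD model and the assumption $\max_j\|\bm{b}_j^*\|<\infty$. The latter can be read as a uniform bound or as no restriction at all. To cover both readings, define for $s\ge1$ and $a\in(0,\infty]$
\[
\mathbb{B}_s(a)=\{\B:\ \B\text{ has at most $s$ nonzero frontal slices, and }\max_j\|\bm{b}_j\|\le a\}.
\]

\begin{theorem}\label{th-minimax}
Fix $a\in(0,\infty]$. Let $\Theta\subseteq\mathbb{B}_s(a)$ contain all the rank-one tensors in $\mathbb{B}_s(a)$. If $a=\infty$, assume also that $\rank\M_3(\B)\le K$ for all $\B\in\Theta$. Then, as $p\to\infty$ and $s/p\to0$, every solution of (\ref{tgslope}) with the tuning (\ref{tuning}) satisfies
\[
\sup_{\B^*\in\Theta}\Ex\|\hat\B-\B^*\|_F^2\ \sim\ \inf_{\tilde\B}\sup_{\B^*\in\Theta}\Ex\|\tilde\B-\B^*\|_F^2\ \sim\ s\min\{a^2,\,2\sigma^2\log(p/s)\},
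\]
where the infimum runs over all estimators.
\end{theorem}

\begin{remark}
Taking for $\Theta$ the LROD tensors in $\mathbb{B}_s(a)$ gives (II) under both readings. The minimax risk may equally be computed over the whole of $\mathbb{B}_s(a)$, since the theorem with $K=d$ gives the same value for that class.

The two assumptions cannot both be dropped when $K<\min\{s,d\}$. A matrix with $K+1$ orthogonal rows of length $t$ is at distance at least $t$ from every matrix of rank at most $K$. Hence the worst-case risk of $\hat\B$ over all of $\mathbb{B}_s(\infty)$ is then infinite.
\end{remark}

\section{Conclusions}\label{sec-concl}
Fitting the factor $\bm{H}$ to the data destroys the finite-sample TgFDR guarantee of TgSLOPE. However, for each fixed $\delta>0$, the number of false discoveries exceeds $(q_0+\delta)R$ by only $O(\log\log p)$ in expectation. This is small enough for exact asymptotic minimaxity at every sparsity $s=o(p)$.

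Two questions remain open. We do not know whether the factor $h_p$ in Theorem \ref{th-fdr}(b) can be removed for solutions of (\ref{tgslope}). Also, our risk bound for $a=\infty$ uses global optimality, so it does not cover every stationary point that an iterative algorithm may return.

\appendix
\section*{Appendix A. Proof of Lemma \ref{lem-support}}
Among matrices $\bm{W}$ with given row norms $\bm\eta$, the least value of $\|\bm{Z}\hat{\bm H}-\bm{W}\|_F$ is $\|\bm{y}-\bm\eta\|$. Hence $\hat{\bm\eta}=\|\hat{\bm W}\|_r=\|\hat{\bm B}\|_r$ minimizes $\frac12\|\bm{y}-\bm\eta\|^2+P_{\bm\lambda}(\bm\eta)$ over $\bm\eta\ge\bm0$. For small $t>0$,
\[
P_{\bm\lambda}(\hat{\bm\eta}+t\bm1_A)\le P_{\bm\lambda}(\hat{\bm\eta})+t\sum_{i\le|A|}\lambda_i,\qquad
P_{\bm\lambda}(\hat{\bm\eta}-t\bm1_{\hat S})=P_{\bm\lambda}(\hat{\bm\eta})-t\sum_{i\le R}\lambda_i.
\]
The first relation is the triangle inequality, and the second holds because the order of the coordinates is preserved. Neither perturbation lowers the objective. Dividing by $t$ and letting $t\downarrow0$ gives
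\[
\Phi(A)\le\sum_{j\in A}\hat\eta_j,\qquad\Phi(\hat S)\ge\sum_{j\in[p]}\hat\eta_j.
\]
Subtracting yields (\ref{gap}), and the choice $A=\hat S\setminus\{j\}$ yields (\ref{shrink}). \hfill$\Box$

\section*{Appendix B. Proofs for Section \ref{sec-results}}
By rescaling we take $\sigma=1$, so that (\ref{tuning}) reads $\bar F_K(\lambda_j)=qj/p$. The positive constants $c$ and $C$ depend only on the fixed parameters and may change from line to line. To cover the case $R=0$ we set $\lambda_0=\lambda_1$.

\subsection*{B.1 Proof of Proposition \ref{prop-counter}}
Suppose that $\|\bm{z}_j\|>\lambda_1$ for some $j$. Consider the matrix with $j$th row $(1-\lambda_1/\|\bm{z}_j\|)\bm{z}_j$ and all other rows zero. It has rank one, and its objective value in (\ref{rankform}) is below that of the zero matrix by $\frac12(\|\bm{z}_j\|-\lambda_1)^2$. So $R\ge1$ on this event, and
\begin{equation}\label{nonempty}
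\Pr(R=0)\le(1-\bar F_d(\lambda_1))^{p-|S|}.
\end{equation}
By (\ref{tail}), $p\bar F_d(\lambda_1)=q\bar F_d(\lambda_1)/\bar F_K(\lambda_1)\asymp(1+\lambda_1)^{d-K}\to\infty$. Thus $\Pr(R\ge1)\to1$.

Let $m=\lceil\sqrt p\rceil$. Since $\lambda_m\to\infty$ and the signal is fixed, we have $\max_{j\in S}\|\bm{z}_j\|\le\lambda_m$ with probability tending to one. On that event, if $1\le R\le m$, then (\ref{shrink}) excludes every $j\in S$ from $\hat S$, so $V/R=1$. If $R>m$, then $V/R\ge1-|S|/m$. Hence $\TgFDR\to1$.

For (\ref{explicit}), note that $\TgFDR=\Pr(R\ge1)$ when $\B^*=0$, and insert $\bar F_2(t)=e^{-t^2/2}$ and $\bar F_4(t)=(1+t^2/2)e^{-t^2/2}$ in (\ref{nonempty}). \hfill$\Box$

\subsection*{B.2 Proof of Theorem \ref{th-fdr}}
It suffices to show that $\Ex[\bm1\{j\in\hat S\}/\max\{R,1\}]\le q/p$ for each $j\notin S$.

(a) We may take $\hat{\bm H}$ to be deterministic, either by conditioning on it or, when $K=d$, because $y_i=\|\bm{z}_i\|$ whatever its value. The $y_i$ are then independent, and $y_j$ has the $\chi_K$ law. Maximize $\Phi$ over the sets that contain $j$, and let $R_j$ be the least size of a maximizer. Changing $y_j$ shifts $\Phi$ by the same amount on all these sets, so $R_j$ is a function of $(y_i)_{i\ne j}$. If $j\in\hat S$, then Lemma \ref{lem-support} gives $R=R_j$ and $y_j>\lambda_{R_j}$. The expectation is therefore at most
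\[
\Ex\big[\bm1\{y_j>\lambda_{R_j}\}/R_j\big]=\Ex\big[\bar F_K(\lambda_{R_j})/R_j\big]=q/p.
\]

(b) Let $k_j$ be the least $k$ with $\|\bm{g}_j\|>\lambda_k$, with $k_j=\infty$ if there is none. It takes each value in $[p]$ with probability $q/(ph_p)$. By (\ref{shrink}), $j\in\hat S$ implies $R\ge k_j$. The expectation is therefore at most $\Ex[1/k_j]=q/p$. \hfill$\Box$

\subsection*{B.3 Proof of Theorem \ref{th-count}}
Let $\epsilon=(\log p)^{-2}$, and let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\{\bm{H}:\bm{H}^\top\bm{H}=\bm{I}_K\}$ in the spectral norm. Comparing volumes gives $|\mathcal N|\le(3/\epsilon)^{dK}$. For $\bm{H}\in\mathcal N$ and $k\in[p]$, define
\[
N_{\bm{H},k}=\big|\{j\notin S:\ \|\bm{H}^\top\bm{g}_j\|+\epsilon\|\bm{g}_j\|>\lambda_k\}\big|.
\]
Some $\bm{H}\in\mathcal N$ lies within $\epsilon$ of $\hat{\bm H}$. If $R\ge1$, then (\ref{shrink}) gives $V\le N_{\bm{H},R}$ for this $\bm{H}$. Hence, with $\theta=\delta/2$,
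\begin{equation}\label{union}
e^{\theta D}\le1+\sum_{\bm{H}\in\mathcal N}\sum_{k=1}^p\exp\{\theta N_{\bm{H},k}-\theta(q_0+\delta)k\}.
\end{equation}

Each $N_{\bm{H},k}$ is binomial with $p-|S|$ trials. By (\ref{tail}), we have $\lambda_1=O(\sqrt{\log p})$, and the derivative of $-\log\bar F_K$ at $t>0$ is at most $C(1+t)$. So the success probability is at most
\[
\bar F_K(\lambda_k-1/\log p)+\bar F_d(\log p)\le e^{C(1+\lambda_1)/\log p}\,\frac{qk}{p}+o(1/p)=(q+o(1))\frac kp,
\]
uniformly in $k$. For large $p$, the mean $\mu$ of $N_{\bm{H},k}$ thus satisfies $\mu\le(q_0+\delta/4)k\le k$, and
\[
\log\Ex\,e^{\theta N_{\bm{H},k}}\le(e^\theta-1)\mu\le(\theta+\theta^2)\mu\le\theta(q_0+3\delta/4)k.
\]
Each summand in (\ref{union}) therefore has expectation at most $e^{-\delta^2k/8}$. Summing over $k$ and $\bm{H}$ proves (\ref{expbound}).

By Markov's inequality, $\Pr(\theta D>C\log\log p+u)\le e^{-u}$ for $u\ge0$, which gives the bound on $\Ex D^3$. The last assertion follows from $V/\max\{R,1\}\le q_0+\delta+\min\{1,D/\max\{R,1\}\}$, because $\delta$ can be taken arbitrarily small. \hfill$\Box$

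\subsection*{B.4 Proof of Theorem \ref{th-minimax}}
Put $L=\log(p/s)$, which tends to infinity, and $\tau=\sqrt{2L+2d\log L}$. All estimates below are uniform in $\B^*\in\Theta$.

\paragraph{Step 1: little noise survives the shrinkage.}
For any numbers $x_1,\dots,x_p$,
\begin{equation}\label{split}
\sum_{j\in\hat S}(x_j-\lambda_R)_+^2\le2\sum_{j=1}^p(x_j-\tau)_+^2+2R(\tau-\lambda_R)_+^2.
\end{equation}
We show that both terms on the right have expectation $o(s)$ when $x_j=\|\bm{g}_j\|$. For the first, (\ref{tail}) gives
\[
p\,\Ex(\|\bm{g}_1\|-\tau)_+^2=2p\int_0^\infty u\bar F_d(\tau+u)\,du\le Cp\tau^de^{-\tau^2/2}=Cs(\tau/L)^d=o(s).
\]
For the second, apply Theorem \ref{th-count} with $\delta=(1-q)/2$. Since $V\ge R-s$ and $q_0+\delta\le1-\delta$, we have $\delta R\le s+D$. Once $L\ge e$, we also have $\log p=L+\log s\le sL$, and so $\log\log p\le s\log L$. Hence $\Ex(R/s)^3=O(\log^3L)$.

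If $R\ge1$ and $\lambda_R<\tau$, then (\ref{tail}) gives $R/p\ge\bar F_K(\lambda_R)\ge c(1+\tau)^{-1}e^{-\lambda_R^2/2}$. Taking logarithms,
\[
\tau(\tau-\lambda_R)\le\tau^2-\lambda_R^2\le2\log(R/s)+C\log L\le C(R/s+\log L).
\]
It follows that
\[
\Ex\big[R(\tau-\lambda_R)_+^2\big]\le\frac{Cs}{\tau^2}\,\Ex(R/s+\log L)^3=O\Big(\frac{s\log^3L}{L}\Big)=o(s).
\]

\paragraph{Step 2: upper bound for $a<\infty$.}
By (\ref{shrink}), $\|\hat{\bm B}\|_F^2$ is at most the left side of (\ref{split}) with $x_j=\|\bm{z}_j\|$. Compared with Step 1, only the terms with $j\in S$ change on the right side. They contribute at most $2s\,\Ex(a+\|\bm{g}_1\|-\tau)_+^2=o(s)$ in expectation. Thus $\Ex\|\hat{\bm B}\|_F^2=o(s)$. Since $\|\bm{B}^*\|_F^2\le sa^2$, the risk is at most $(1+o(1))sa^2$.

\paragraph{Step 3: upper bound for $a=\infty$.}
Let $\bm{B}^\circ$ minimize the noiseless objective $f(\bm{B})=\frac12\|\bm{B}^*-\bm{B}\|_F^2+J(\bm{B})$ over \emph{all} $p\times d$ matrices. By strong convexity,
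\begin{equation}\label{strong}
f(\bm{B})\ge f(\bm{B}^\circ)+\tfrac12\|\bm{B}-\bm{B}^\circ\|_F^2\qquad\text{for all }\bm{B}.
\end{equation}
Projecting each row $\bm{b}_j$ onto the span of $\bm{b}_j^*$ increases neither term of $f$. The minimizer is unique, so each $\bm{b}_j^\circ$ is a multiple of $\bm{b}_j^*$. Hence $\bm{B}^\circ$ vanishes outside $S$, and $\rank\bm{B}^\circ\le\rank\bm{B}^*\le K$.

Take $\bm{B}=\bm{B}^*$ in (\ref{strong}). The triangle and Cauchy--Schwarz inequalities then give
\[
\|\bm{B}^*-\bm{B}^\circ\|_F^2\le J(\bm{B}^*)-J(\bm{B}^\circ)\le J(\bm{B}^*-\bm{B}^\circ)\le\Big(\sum_{j\le s}\lambda_j^2\Big)^{1/2}\|\bm{B}^*-\bm{B}^\circ\|_F.
\]
By (\ref{tail}), $\lambda_j^2\sim2\log(p/j)$ uniformly in $j\le s$. Also $\sum_{j\le s}\log(p/j)\le s(L+1)$. Therefore
\begin{equation}\label{bias}
\|\bm{B}^*-\bm{B}^\circ\|_F^2\le\sum_{j\le s}\lambda_j^2\le(2+o(1))sL.
\end{equation}

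It remains to bound $\bm\Delta=\hat{\bm B}-\bm{B}^\circ$, whose rows we denote by $\bm\Delta_j$. Let $\hat{\bm B}_S$ be $\hat{\bm B}$ with the rows outside $S$ set to zero. In the maximum defining $J(\hat{\bm B})$, assign the first $R-V$ weights to the nonzero rows in $S$ in decreasing order of norm, and the next $V$ weights to the other nonzero rows. This shows that $J(\hat{\bm B})\ge J(\hat{\bm B}_S)+\lambda_R\sum_{j\notin S}\|\bm\Delta_j\|$. Combining it with (\ref{strong}) at $\hat{\bm B}_S$, we obtain
\[
f(\hat{\bm B})-f(\bm{B}^\circ)\ge\tfrac12\|\bm\Delta\|_F^2+\lambda_R\sum_{j\notin S}\|\bm\Delta_j\|.
\]
On the other hand, the objective in (\ref{rankform}) equals $f(\bm{B})-\langle\bm{G},\bm{B}\rangle$ up to a constant, and $\bm{B}^\circ$ is feasible. So $f(\hat{\bm B})-f(\bm{B}^\circ)\le\langle\bm{G},\bm\Delta\rangle$, and
\[
\tfrac12\|\bm\Delta\|_F^2\le\sum_{j\in S}\|\bm{g}_j\|\,\|\bm\Delta_j\|+\sum_{j\in\hat S\setminus S}(\|\bm{g}_j\|-\lambda_R)\|\bm\Delta_j\|.
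\]
The Cauchy--Schwarz inequality and Step 1 give
\[
\Ex\|\bm\Delta\|_F^2\le4\,\Ex\sum_{j\in S}\|\bm{g}_j\|^2+4\,\Ex\sum_{j\in\hat S}(\|\bm{g}_j\|-\lambda_R)_+^2\le4sd+o(s)=o(sL).
\]
By (\ref{bias}) and Minkowski's inequality, the risk is at most $(2+o(1))sL$.

\paragraph{Step 4: lower bound.}
Fix $\gamma\in(0,1)$, and put $t=\min\{a,\sqrt{2(1-\gamma)L}\}$. Choose $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ indices. Independently in each block, pick a uniformly random index $I$ and set $B^*_{I1}=t$. Set all other entries of $\bm{B}^*$ to zero. The resulting tensor has rank one, so it lies in $\Theta$.

Within a block, the posterior probability of $\{I=j\}$ is proportional to $\exp(tZ_{j1})$. Let $N$ be the number of indices $j\ne I$ in the block with $Z_{j1}\ge Z_{I1}$. At the true index, the Bayes estimate (the posterior mean) is then at most $t/(N+1)$.

Given $G_{I1}=g$, the variable $N$ is binomial with $m-1$ trials and success probability $\Pr(G_{11}\ge t+g)$. For each fixed $g$, its mean is at least $e^{\gamma L-o(L)}$, which tends to infinity. Thus $N\to\infty$ in probability. The minimax risk is at least the Bayes risk, which is at least
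\[
st^2\,\Ex\Big(\frac{N}{N+1}\Big)^2=(1-o(1))st^2.
\]
Letting $\gamma\downarrow0$ matches the upper bounds of Steps 2 and 3. \hfill$\Box$

\end{document}
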